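\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\br}{\bm{r}}

\title{\bf A Short Proof of Consistency for Sieve Estimation of Isotropic Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ghosh estimate an isotropic covariance function by maximizing a Gaussian likelihood over a sieve of Bernstein mixtures. Their main theorem states that the estimator is consistent under increasing-domain asymptotics. A short, self-contained proof of this theorem is given. Every member of the sieve is one fixed function times a bounded monotone function, so the covariance matrices are easy to count after rounding. Markov's inequality and a union bound then take the place of a uniform law of large numbers. The proof uses five of the nine original conditions and adds no restriction on the growth of the sieve. The accompanying $L_\infty$ and $L_q$ approximation theorem is also proved in a few lines.
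\end{abstract}

\section{Introduction}

Spatial prediction requires a model for the dependence between measurements taken at different sites. For a stationary and isotropic process, the covariance of $Y(\bm s)$ and $Y(\bm s')$ is a function $C(h)$ of the distance $h=\|\bm s-\bm s'\|_2$. By \citet{Schoenberg1938}, a continuous $C$ is a valid covariance in every dimension exactly when
\begin{equation}\label{eq:schoenberg}
C(h)=\int_0^\infty \exp(-r^2h^2)\,dF(r)
\end{equation}
for a finite positive measure $F$. One may therefore estimate $C$ by estimating $F$.

Several methods take this route. \citet{Choi2013} used B-splines and weighted least squares. \citet{WG} used Bernstein polynomials and maximum likelihood, and gave an approximation theorem and a consistency theorem for a single realization of a Gaussian process. More recently, \citet{Siriwardana2026} showed that a maximum likelihood estimator over mixtures of bounded range exists and can be taken to have finite support. For parametric families, a standard proof of increasing-domain consistency is given by \citet{Bachoc2014,Bachoc2021}. It bounds the derivatives of the likelihood, deduces uniform convergence to the expected likelihood, and compares the latter with a Frobenius distance.

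The only earlier argument we know for the theorem of Wang and Ghosh is their own, which follows this parametric scheme. It needs term-by-term bounds on the score, the weighted strong law of \citet{Cuzick1995}, the stochastic equicontinuity criterion of \citet{Newey1991}, and Taylor bounds on the expected likelihood. Moreover, uniform convergence is obtained there for a fixed sieve dimension $m$, with constants that depend on $m$, and is then used with $m\to\infty$.

Our proof needs none of those tools. A monotone sequence of $n^2$ bounded numbers, rounded to precision $n^{-1/2}$, has only $\exp\{O(\sqrt n\log n)\}$ possible values. The same count applies to the $n\times n$ covariance matrices of the sieve, whatever $m$ is. A single wrong parameter competes with the truth only with exponentially small probability, so a union bound excludes all wrong parameters with well-conditioned matrices. This step, Claim~\ref{cl:count}, replaces both the uniform convergence and the identification arguments. Two elementary inequalities, Claims~\ref{cl:eig} and~\ref{cl:quad}, exclude the nearly singular matrices that enter as $m$ grows. The combination of a Hellinger affinity with a covering is a classical method \citep{LeCam1973,WongShen1995}, and so is the counting of monotone step functions \citep[Section~2.7]{VW1996}.

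Section~\ref{sec:model} recalls the sieve and states the approximation theorem. Section~\ref{sec:est} states the consistency theorem and discusses its conditions, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix, and none uses a result of \citet{WG}.

\section{The Bernstein Model for Isotropic Covariance Functions}\label{sec:model}

Let $\mathcal A$ consist of the functions \eqref{eq:schoenberg} for which $F$ has a continuous density. The substitution $s=e^{-r^2}$ writes each of them as
\begin{equation}\label{eq:mu}
C(h)=\int_{(0,1)}s^{h^2}\,\mu(ds)
\end{equation}
with $\mu$ finite. A nonzero function of this form is continuous and decreases strictly to zero. Taking $\mu$ to be the $\mathrm{Beta}(k,m-k+1)$ law gives the basis functions and the sieve of \citet{WG}:
\[
A_{k,m}(h)=\prod_{j=k}^m\Big(1+\frac{h^2}{j}\Big)^{-1},\qquad
\mathcal A_m=\Big\{\sum_{k=1}^m w_kA_{k,m}:\ w_k\ge0\Big\}\subset\mathcal A .
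\]

\subsection{Approximation Theory}

The following statement contains Theorem~2.1 and Remark~1 of \citet{WG}. It does not require $\mu$ to have a density.

\begin{theorem}[Approximation]\label{th:approx}
Let $C$ have the form \eqref{eq:mu}, and put $C_m=\sum_{k=1}^m\mu\big((\frac{k-1}m,\frac km]\big)A_{k,m}$.
\begin{enumerate}
\item ($L_\infty$ approximation) $C_m(0)=C(0)$, and $\|C_m-C\|_\infty\to0$ as $m\to\infty$.
\item ($L_q$ approximation) If $\frac12<q<\infty$ and $\|C\|_q<\infty$, then $\inf_{C'\in\mathcal A_m}\|C-C'\|_q\to0$.
\end{enumerate}
\end{theorem}

These weights are the usual ones in Bernstein density estimation \citep{Vitale1975,Petrone1999}.

\section{Sieve Maximum Likelihood Estimation}\label{sec:est}

We observe a Gaussian process at sites $\bm s_1,\dots,\bm s_n\in\mathbb R^d$, which may depend on $n$. Write $h_{ij}=\|\bm s_i-\bm s_j\|_2$ and $\bS_C=[C(h_{ij})]_{i,j\le n}$. Under $\bt=(\bb,C)$ the data are $\bm Y\sim N_n(\bX\bb,\bS_C)$, where $\bX$ is a known $n\times p$ matrix. With the residual $\br_{\bb}=\bm Y-\bX\bb$, the log-likelihood is
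\[
l_n(\bt)=-\tfrac12\log\det\bS_C-\tfrac12\br_{\bb}^T\bS_C^{-1}\br_{\bb}-\tfrac n2\log(2\pi).
\]
The true value $\bt_0=(\bb_0,C_0)$ lies in the space $\Theta=\mathcal B\times\Omega$ specified in (D1) below. The sieve is $\Theta_m=\mathcal B\times\Omega_m$, where $\Omega_m=\Omega\cap\mathcal A_m$. Given $m=m(n)\to\infty$, a sieve MLE is any estimator $\hat\bt_n=(\hat\bb_n,\hat C_n)\in\Theta_m$ such that
\[
l_n(\hat\bt_n)\ge\sup_{\bt\in\Theta_m}l_n(\bt)-o_P(n).
\]
This includes exact maximizers. The error is measured by $\bar d(\bt,\bt_0)=\|\bb-\bb_0\|_2+\|C-C_0\|_\infty$.

\subsection{Asymptotic Theory}

Let $P_0$ and $E_0$ denote probability and expectation under $\bt_0$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Put
\[
\bS_0=\bS_{C_0},\qquad A(h)=A_{m,m}(h)=(1+h^2/m)^{-1},\qquad \bA=[A(h_{ij})]_{i,j\le n},
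\]
where $m=m(n)$. We use the following five conditions of \citet{WG}, under their original labels.
\begin{itemize}
\item[D1] $\mathcal B=\{\bb\in\mathbb R^p:\|\bb\|_2\le U_\beta\}$ and $\Omega=\{C\in\mathcal A:L\le C(0)\le U\}$, where $U_\beta<\infty$ and $0<L\le U<\infty$.
\item[D4] The eigenvalues of $\frac1n\bX^T\bX$ are bounded away from $0$ and $\infty$ for large $n$.
\item[D5] The eigenvalues of $\bS_0$ are bounded away from $0$ and $\infty$ for large $n$.
\item[D7] $\limsup_{n\to\infty}\|\bA\|<\infty$.
\item[D9] For every $\epsilon>0$, \ $\displaystyle\liminf_{n\to\infty}\ \inf_{C\in\Omega,\ \|C-C_0\|_\infty\ge\epsilon}\ \tfrac1n\|\bS_C-\bS_0\|_F^2>0$.
\end{itemize}

\begin{theorem}[Consistency]\label{th:cons}
Let $m(n)\to\infty$. Under (D1), (D4), (D5), (D7) and (D9), $\bar d(\hat\bt_n,\bt_0)\to0$ in $P_0$-probability.
\end{theorem}

Theorem~3.1 of \citet{WG} has the same conclusion under four further conditions. These require that $\bt_0$ be interior (D2), that it be identifiable at every sample size (D3), that $[A_{m,m}(h_{ij})]$ have eigenvalues bounded away from $0$ and $\infty$ for each fixed $m$ (D6), and that
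\begin{equation}\tag{D8}
\lim_{\epsilon\to0}\ \sup_n\ \sup_{C\in\Omega,\ \|C-C_0\|_\infty\le\epsilon}\ \tfrac1n\|\bS_C-\bS_0\|_F^2=0 .
\end{equation}
The next two remarks show why it matters that they are dropped. They are verified in Appendix~\ref{app:remarks} and play no part in the proof.

\begin{remark}\label{rem:vacuous}
Condition (D3) fails at $n=1$, and (D8) contradicts (D5). Read literally, the nine original conditions therefore never hold together.
\end{remark}

\begin{remark}\label{rem:example}
The five retained conditions can be met for every sequence $m(n)\to\infty$. Take $\bX=\bm 1$, $C_0(h)=(1+h^2)^{-1}$ and $L<1<U$. Arrange the sites in $\lfloor n/2\rfloor$ pairs, with one site left over if $n$ is odd. Give the $k$th pair the spacing $1+k/n$, and make all other distances between sites at least $\sqrt{n\,m(n)}$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The consistency theorem of Wang and Ghosh follows from a count of monotone sequences, a Gaussian integral and two elementary bounds on covariance matrices. One limitation of the original statement remains. Condition (D7) forces the sites into well-separated clusters of bounded size, as the proof of Claim~\ref{cl:eig} shows. A growing regular grid with fixed spacing is thus covered neither by their theorem nor by Theorem~\ref{th:cons}. It would be of interest to remove (D7).

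\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Approximation Theorem \ref{th:approx}}

We begin with a classical fact.

\begin{lemma}[P\'olya]\label{lem:polya}
If nonnegative nonincreasing functions on $[0,\infty)$ converge pointwise to a continuous function that vanishes at infinity, then they converge uniformly.
\end{lemma}

\begin{proof}
Choose $0=h_0<\dots<h_K$ so that the limit drops by at most $\epsilon$ between neighbours and is at most $\epsilon$ at $h_K$. By monotonicity, the uniform error is at most $\epsilon$ plus the largest error at these points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
By definition $C_m(h)=\int A_{\lceil ms\rceil,m}(h)\,\mu(ds)$, so $C_m(0)=C(0)$. For fixed $h$ and $s\in(0,1)$, with $k=\lceil ms\rceil$,
\[
\log A_{k,m}(h)=-h^2\sum_{j=k}^m\frac1j+O(1/k)\longrightarrow h^2\log s .
\]
Bounded convergence gives $C_m\to C$ pointwise, and Lemma~\ref{lem:polya} gives the first part.

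For the second part, let $C^\delta$ and $C_m^\delta$ be formed from the restriction of $\mu$ to $(0,1-\delta]$. Since $0\le C-C^\delta\le C$, dominated convergence gives $\|C-C^\delta\|_q\to0$ as $\delta\to0$. For $s\le1-\delta$ we have $\sum_{j=k}^m1/j\ge(m-k+1)/m\ge\delta$, and hence $C_m^\delta(h)\le C(0)/(1+\delta h^2)$. This bound lies in $L_q$ for $q>\frac12$, so $\|C_m^\delta-C^\delta\|_q\to0$ as $m\to\infty$. The two errors are combined by $(x+y)^q\le2^q(x^q+y^q)$.
\end{proof}

\subsection{Proof of Consistency Theorem \ref{th:cons}}

We use three standard inequalities.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(i)] If $|M_{ij}|\le M'_{ij}$ for all $i,j$, then $\|\mathbf M\|\le\|\mathbf M'\|$.
\item[(ii)] (Schur) If $0\preceq\mathbf P\preceq\mathbf P'$ and $0\preceq\mathbf Q\preceq\mathbf Q'$, then the entrywise products satisfy $0\preceq\mathbf P\circ\mathbf Q\preceq\mathbf P'\circ\mathbf Q'$ \citep[Chapter~5]{HJ1991}.
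\item[(iii)] (Chebyshev) If $\phi$ is nondecreasing, $\psi$ is nonincreasing and both are bounded, then $E[\phi(T)\psi(T)]\le E\phi(T)\,E\psi(T)$ for every random variable $T$.
\end{enumerate}
\end{lemma}

Throughout, $n$ is large and $m=m(n)$. Constants do not depend on $n$ or on the point of $\Theta_m$ considered, and ``with high probability'' means with $P_0$-probability tending to one. By (D4), (D5) and (D7), there are constants $0<a\le1\le b$ with
\[
a\bI\preceq\bS_0\preceq b\bI,\qquad a\bI\preceq\tfrac1n\bX^T\bX\preceq b\bI,\qquad (1+U)\|\bA\|\le b .
\]
Every product $A_{k,m}$ contains the factor $A$. Hence
\begin{equation}\label{eq:mono}
\text{for } C\in\Omega_m,\text{ the ratio } C/A \text{ is nonincreasing with values in } [0,U].
\end{equation}
In particular, $\|\bS_C\|\le b$ on $\Omega_m$ by Lemma~\ref{lem:std}(i).

\begin{claim}[Wrong parameters are excluded]\label{cl:count}
Fix $\epsilon,\lambda>0$, and let
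\[
\mathcal F=\{\bt\in\Theta_m:\ \bar d(\bt,\bt_0)\ge\epsilon,\ \bS_C\succeq\lambda\bI\}.
\]
There is $c>0$ such that $\sup_{\mathcal F}l_n\le l_n(\bt_0)-cn$ with high probability.
\end{claim}

\begin{proof}
Fix $\bt\in\mathcal F$. Put $\bm u=\bX(\bb-\bb_0)$, $\mathbf S=\frac12(\bS_C+\bS_0)$ and $\bH=\frac12\mathbf S^{-1/2}(\bS_C-\bS_0)\mathbf S^{-1/2}$. Completing the square gives the Hellinger affinity
\[
E_0\,e^{\{l_n(\bt)-l_n(\bt_0)\}/2}
=\Big(\frac{\det\bS_C\det\bS_0}{(\det\mathbf S)^2}\Big)^{1/4}e^{-\bm u^T\mathbf S^{-1}\bm u/8}
\le\exp\Big(-\frac{\|\bS_C-\bS_0\|_F^2}{16b^2}-\frac{\|\bm u\|_2^2}{8b}\Big).
\]
The inequality holds because the ratio of determinants is $\det(\bI-\bH^2)\le e^{-\|\bH\|_F^2}$ and $\|\mathbf S\|\le b$. By (D4) and (D9), the right side is at most $e^{-2cn}$ for a constant $c>0$. Markov's inequality yields
\begin{equation}\label{eq:markov}
P_0\{l_n(\bt)\ge l_n(\bt_0)-2cn\}\le e^{-cn}.
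\end{equation}

Let $\eta=n^{-1/2}$. Partition $\mathcal F$ into cells according to the integers $\lfloor\beta_k/\eta\rfloor$, $k\le p$, and $\lfloor C(h_{ij})/(\eta A(h_{ij}))\rfloor$, $i,j\le n$. When the distances are listed in increasing order, the latter integers form a nonincreasing sequence by \eqref{eq:mono}. Such a sequence is determined by how many of its terms reach each level $1,\dots,\lfloor U/\eta\rfloor$. The number of cells is therefore at most
\[
(2U_\beta/\eta+2)^p\,(n^2+1)^{U/\eta}=e^{o(n)}.
\]
Choose one point in each nonempty cell. By \eqref{eq:markov} and the union bound, with high probability all the chosen points satisfy $l_n<l_n(\bt_0)-2cn$.

Two points of one cell have $\|\bS_C-\bS_{C'}\|\le\eta\|\bA\|\le\eta b$ by Lemma~\ref{lem:std}(i). Since both matrices dominate $\lambda\bI$,
\[
|\log\det\bS_C-\log\det\bS_{C'}|\le n\eta b/\lambda,\qquad
\|\bS_C^{-1}-\bS_{C'}^{-1}\|\le\eta b/\lambda^2 .
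\]
Also $\|\br_{\bb}-\br_{\bb'}\|_2\le\eta\sqrt{pbn}$ and $\sup_{\bb\in\mathcal B}\|\br_{\bb}\|_2=O_P(\sqrt n)$. The largest oscillation of $l_n$ over a cell is thus $O_P(\eta n)=o_P(n)$, which proves the claim.
\end{proof}

It remains to show that the estimator is well conditioned and that its likelihood is nearly as large as that of $\bt_0$. We measure how far $C$ is from being flat by
\[
\gamma=\gamma(C)=1-C(1)/C(0)\in(0,1).
\]
For $C=\sum_k w_kA_{k,m}\in\Omega_m$, let $\xi_1,\dots,\xi_m$ be independent standard exponential variables, and let $J$ be independent of them with $P(J=k)=w_k/C(0)$. As in the representation of order statistics by \citet{Renyi1953}, the product formula for $A_{k,m}$ says that
\begin{equation}\label{eq:T}
C(h)=C(0)\,Ee^{-Th^2},\qquad T=\sum_{j=J}^m\frac{\xi_j}{j},\qquad\text{so that}\quad\gamma=E(1-e^{-T}).
\end{equation}

\begin{claim}[Eigenvalues are at worst polynomially small]\label{cl:eig}
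There are $c_1,M>0$ such that $\bS_C\succeq c_1\gamma(C)^M\bI$ for all $C\in\Omega_m$.
\end{claim}

\begin{proof}
For $i\ne j$, (D5) gives $C_0(0)-C_0(h_{ij})\ge a$, so $h_{ij}\ge\Delta$ for a constant $\Delta>0$. Fix an integer $N>2b$. Link two sites if $h_{ij}\le\sqrt m/N$, and call the connected components clusters. Each cluster has fewer than $N$ sites. Indeed, $N$ connected sites would have all $h_{ij}\le\sqrt m$, hence all $A(h_{ij})\ge\frac12$, forcing $\|\bA\|\ge N/2>b$.

We bound $\bK_t=[e^{-th_{ij}^2}]\succeq0$ from below for $t\ge t_0=\gamma/2+(1+y)/m$, where $y>0$ is chosen later. On a cluster of $\nu$ sites, let $\bG=[e^{-th_{ij}^2/\nu}]$, with columns $\bm g_j$. The matrix $\bG-\bm g_j\bm g_j^T$ is a conditional covariance given coordinate $j$. It lies between $0$ and $\bG$, and its $j$th row and column vanish. Fix $i$, and multiply $\bG$ entrywise by these matrices for all $j\ne i$. Only the $(i,i)$ entry survives, so Lemma~\ref{lem:std}(ii) gives\footnote{Isolating one site by a product of factors that vanish at the others is the classical device of Lagrange interpolation. See \citet{GN2026} for its use with Gaussian kernel matrices. A bound of the same order also follows from the Hadamard product inequality of \citet{LY2026}.}
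\[
\bG^{\circ\nu}\succeq\prod_{j\ne i}(1-G_{ij}^2)\;\bm e_i\bm e_i^T ,
\]
where $\bm e_i$ is the $i$th coordinate vector. The left side is the block of $\bK_t$ on this cluster. Averaging over $i$, its eigenvalues are at least $N^{-1}(1-e^{-\gamma\Delta^2/N})^N\ge c\gamma^N$, for a constant $c\in(0,1)$.

Between different clusters $h_{ij}^2>m/N^2$, so $e^{-th_{ij}^2}\le e^{-(1+y)h_{ij}^2/m}\le e^{-y/N^2}A(h_{ij})$. These entries form a matrix of norm at most $be^{-y/N^2}$. Choose $y$ so that $be^{-y/N^2}=\frac12c\gamma^N$. Then $\bK_t\succeq\frac12c\gamma^N\bI$ for all $t\ge t_0$.

Finally, \eqref{eq:T} gives $\gamma\le\gamma/2+P(T>\gamma/2)$. The sum $T$ always contains the independent term $\xi_m/m$, and $P(\xi_m>x+z)\ge e^{-z}P(\xi_m>x)$ for all real $x$ and $z\ge0$. Hence $P(T>t_0)\ge e^{-1-y}\gamma/2$, and
\[
\bS_C=C(0)\,E\bK_T\succeq L\cdot\tfrac12e^{-1-y}\gamma\cdot\tfrac12c\gamma^N\,\bI .
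\]
Since $e^{-y}=\{c\gamma^N/(2b)\}^{N^2}$, the claim holds with $M=N^3+N+1$.
\end{proof}

\begin{claim}[Flat covariances fit badly]\label{cl:quad}
There is $c_2>0$ such that, with high probability, $\br_{\bb}^T\bS_C^{-1}\br_{\bb}\ge c_2\,n\,\gamma(C)^{-1/2}$ simultaneously for all $(\bb,C)\in\Theta_m$.
\end{claim}

\begin{proof}
Applying (D9) to $h\mapsto C_0(2h)$ gives $\sum_{i\ne j}C_0(h_{ij})^2\ge cn$ for a constant $c>0$. Choose $R\ge1$ with $bC_0(R)\le c/2$. Take a maximal family of disjoint pairs of sites at distance at most $R$, say $\kappa$ pairs. Each row of $\bS_0$ has squared norm at most $b^2$, and any two unpaired sites are more than $R$ apart. Thus
\[
cn\le4\kappa b^2+C_0(R)\,\bm 1^T\bS_0\bm 1\le4\kappa b^2+cn/2 ,
\]
so $\kappa\ge cn/(8b^2)$. Let $\bD$ have the orthonormal rows $(\bm e_i-\bm e_j)^T/\sqrt2$, one for each pair. The vector $\bD\bm Y$ has covariance at least $a\bI$. Projecting it onto $\kappa-p$ directions orthogonal to the columns of $\bD\bX$ shows that $\inf_{\bb}\|\bD\br_{\bb}\|_2^2$ stochastically dominates $a\chi^2_{\kappa-p}$. It is therefore at least $a\kappa/2$ with high probability.

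Next let $0\le h\le h'\le h+R$. On $[h,\infty)$ the function $x\mapsto e^{-tx^2}$ has slope at most $2\sqrt t\,e^{-th^2/2}$ in absolute value. Since $\min(1,t)\le2(1-e^{-t})$,
\[
0\le e^{-th^2}-e^{-th'^2}\le\min(1,2R\sqrt t)\,e^{-th^2/2}\le3R\sqrt{1-e^{-t}}\;e^{-th^2/2}.
\]
Put $t=T$ and take expectations. Lemma~\ref{lem:std}(iii), Jensen's inequality and \eqref{eq:mono} give
\[
0\le C(h)-C(h')\le3R\sqrt\gamma\;C(h/\sqrt2)\le6RU\sqrt\gamma\;A(h).
\]
For each pair $(i,j)$ and each site $l$ we have $|h_{il}-h_{jl}|\le R$. Hence $\bD\bS_C$ is dominated entrywise in absolute value by $6RU\sqrt\gamma\,|\bD|\bA$, where $|\bD|=[|D_{kl}|]$ also has orthonormal rows. It follows that $\|\bD\bS_C\bD^T\|\le6Rb\sqrt\gamma$. Writing $\bD\br_{\bb}=\bD\bS_C^{1/2}\,\bS_C^{-1/2}\br_{\bb}$, we conclude that with high probability, for all $(\bb,C)\in\Theta_m$,
\[
a\kappa/2\le\|\bD\br_{\bb}\|_2^2\le6Rb\sqrt\gamma\;\br_{\bb}^T\bS_C^{-1}\br_{\bb}.\qedhere
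\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Let $C_m$ be the approximation to $C_0$ in Theorem~\ref{th:approx}. It lies in $\Omega_m$ because $C_m(0)=C_0(0)$. As both functions are nonnegative,
\[
\|\bS_{C_m}-\bS_0\|_F^2\le\|C_m-C_0\|_\infty\,\bm 1^T(\bS_{C_m}+\bS_0)\bm 1\le2bn\|C_m-C_0\|_\infty=o(n).
\]
Since $\gamma(C_m)\to\gamma(C_0)>0$, Claim~\ref{cl:eig} shows that $\|\bS_{C_m}^{-1}\|$ is bounded. The eigenvalues $\lambda_i\ge a/b$ of $\bS_{C_m}^{-1/2}\bS_0\bS_{C_m}^{-1/2}$ therefore satisfy
\[
\sum_i|\lambda_i-1|\le\sqrt n\,\|\bS_{C_m}^{-1}\|\,\|\bS_{C_m}-\bS_0\|_F=o(n).
\]
Now $2\{l_n(\bt_0)-l_n(\bb_0,C_m)\}=\sum_i\{(\lambda_i-1)Z_i^2-\log\lambda_i\}$ with standard normal $Z_i$. The mean absolute value of this sum is at most $(1+b/a)\sum_i|\lambda_i-1|=o(n)$. By the definition of the sieve MLE,
\begin{equation}\label{eq:basic}
l_n(\hat\bt_n)\ge l_n(\bt_0)-o_P(n).
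\end{equation}

Write $\hat\gamma=\gamma(\hat C_n)$. Claims~\ref{cl:eig} and~\ref{cl:quad}, inequality \eqref{eq:basic} and the fact that $\br_{\bb_0}^T\bS_0^{-1}\br_{\bb_0}\sim\chi_n^2$ give, with high probability,
\[
\log(c_1\hat\gamma^M)+c_2\hat\gamma^{-1/2}\le-\tfrac2n\,l_n(\hat\bt_n)-\log(2\pi)\le\log b+2 .
\]
The left side tends to infinity as $\hat\gamma\to0$. So there is a constant $\gamma_*>0$ such that, with high probability, $\hat\gamma\ge\gamma_*$ and hence $\bS_{\hat C_n}\succeq c_1\gamma_*^M\bI$. Apply Claim~\ref{cl:count} with $\lambda=c_1\gamma_*^M$ and any $\epsilon>0$. By \eqref{eq:basic}, $\hat\bt_n\notin\mathcal F$ with high probability. Therefore $P_0\{\bar d(\hat\bt_n,\bt_0)\ge\epsilon\}\to0$.
\end{proof}

\subsection{Verification of Remarks \ref{rem:vacuous} and \ref{rem:example}}\label{app:remarks}

For Remark~\ref{rem:vacuous}, the distinct functions $C_0$ and $C_0(2\,\cdot)$ give the same matrix when $n=1$, so (D3) fails. Next, $C=(1-\delta)C_0+\delta C_0(\cdot/\rho)$ lies in $\Omega$ for $0<\delta<1$ and $\rho\ge1$, and $\|C-C_0\|_\infty\le\delta U$. Under (D5), for each large $n$,
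\[
\lim_{\rho\to\infty}\tfrac1n\|\bS_C-\bS_0\|_F^2=\tfrac{\delta^2}n\|C_0(0)\bm 1\bm 1^T-\bS_0\|_F^2\ge\delta^2C_0(0)\{nC_0(0)-2b\}.
\]
The supremum in (D8) is thus infinite for every $\epsilon>0$.

For Remark~\ref{rem:example}, (D4) is immediate. The off-diagonal row sums of $\bS_0$ are at most $\frac12+\frac1m$ and the row sums of $\bA$ are at most $3$, which gives (D5) and (D7). Suppose (D9) fails. Then along a subsequence there are $C^{(n)}\in\Omega$ with $\|C^{(n)}-C_0\|_\infty\ge\epsilon$ and
\[
\{C^{(n)}(0)-1\}^2+\frac2n\sum_{1\le k\le n/2}\{C^{(n)}(1+k/n)-C_0(1+k/n)\}^2\longrightarrow0 .
\]
Along a further subsequence their mixing measures converge weakly on $[0,1]$ to some $\mu_*$. Hence $C^{(n)}(h)\to C_*(h)=\int s^{h^2}\mu_*(ds)$ for $h>0$, uniformly on $[1,\frac32]$ by monotonicity. The display forces $C_*=C_0$ on $[1,\frac32]$, and so on $(0,\infty)$ by analyticity. It also gives $C^{(n)}(0)\to C_0(0)$. Lemma~\ref{lem:polya} now yields $\|C^{(n)}-C_0\|_\infty\to0$, a contradiction.

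\end{document}
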